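# Embedded Wasserstein Distances between Gaussian Distributions in Curved Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The embedded Wasserstein distance $EW_2$ compares two distributions after placing them isometrically in a common Euclidean space. Salmona, Delon and Desolneux computed it in closed form for Gaussian distributions. We prove that their formula remains the exact minimum when the common space ranges over all geodesic spaces of non-positive or non-negative curvature, and we find all optimal couplings and embeddings. The main step shows that no 1-Lipschitz map correlates two Gaussian distributions better than a linear one, whatever the coupling. Neither hypothesis can be dropped. For Gaussian mixtures, non-positively curved spaces can do strictly better than Euclidean ones. Without a curvature condition one obtains Sturm's distance, whose equality with $EW_2$ was left open. We show that the two differ on Gaussian distributions in every dimension $d\ge2$, and that their largest ratio lies between $c\sqrt{d/\log d}$ and $100\,d$.

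## 1 Introduction

Optimal transport (OT) compares two probability distributions through the cheapest way of moving one onto the other. This requires a cost between their supports, and none is given when the data live in different spaces. The Gromov-Wasserstein (GW) distance (Mémoli, 2011) avoids the difficulty by comparing the internal geometries of the two spaces. Another approach is to embed both isometrically in a third space and to transport there. Minimizing over all such spaces gives the distance $D_2$ of Sturm (2006). Minimizing over Euclidean ones gives the embedded Wasserstein distance $EW_2$ of Salmona et al. (2023), one of the invariant OT distances of Alvarez-Melis et al. (2019).

Let $\mu$ and $\nu$ be Gaussian, and let $a_1\ge a_2\ge\dots$ and $b_1\ge b_2\ge\dots$ be the square roots of the eigenvalues of their covariances, padded with zeros. Salmona et al. (2023, Section 4.1) proved that
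$$EW_2^2(\mu,\nu)=\sum_i(a_i-b_i)^2, \tag{1}$$
and that matching the principal axes is optimal. The same formula appears in Toukam (2025) and Toukam et al. (2026). The same couplings solve the GW problem with inner-product costs (Delon et al., 2022), and Dandapanthula et al. (2025) extended that result to Hilbert spaces. For squared Euclidean costs they are in general not optimal (Huang et al., 2026).

These closed forms concern objectives that see the coupling only through its cross-covariance matrix. This is no longer the case in a non-Euclidean ambient space, so (1) says nothing about what such a space could save. For general shapes, Mémoli (2008) showed that the Gromov-Hausdorff distance is not linearly comparable to its Euclidean counterpart, and he also compared the transport versions.

Salmona et al. (2023) left two questions open. Does $EW_2$ equal $D_2$ (their Appendix B.4)? Between Gaussians, do $EW_2$ and inner-product GW have exactly the same solutions (their Section 4.1)?

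**Contributions of the paper.** In Section 3 we show that (1) is the minimum over all ambient spaces whose curvature has one sign, and we describe every minimizer (Theorem 3). To do so, we extend the optimization behind (1) from linear isometries to all 1-Lipschitz maps (Theorem 4). The equality cases give a positive answer to the second question. In Section 4 we give a negative answer to the first one, bound the gap on Gaussians from both sides, and show that Theorem 3 does not extend to Gaussian mixtures. Complete proofs are in the appendix.

## Notation

- $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. $\|\cdot\|_{\mathcal F}$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms.
- $\Pi(\mu,\nu)$ is the set of couplings of $\mu$ and $\nu$, and $K_\pi$ is the cross-covariance matrix of a coupling $\pi$.
- $G_k$ is a standard Gaussian vector in $\mathbb R^k$, independent of any vector to which it is added.
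- Unless stated otherwise, $\mu=\mathrm N(0,\Sigma_0)$ and $\nu=\mathrm N(0,\Sigma_1)$ are non-degenerate, on $\mathbb R^d$ and $\mathbb R^{d'}$. Other Gaussians reduce to this case by translation and restriction to their supports.
- We set $r=\min(d,d')$ and $n=\max(d,d')$. No order between $d$ and $d'$ is assumed.

## 2 Background: embedded Wasserstein and Sturm distances

Let $\mu,\nu$ be any distributions on $\mathbb R^d,\mathbb R^{d'}$ with finite second moments. Given isometric embeddings $\psi:\mathbb R^d\to\mathcal Z$ and $\phi:\mathbb R^{d'}\to\mathcal Z$ into a metric space, and $\pi\in\Pi(\mu,\nu)$, set
$$\mathcal C(\psi,\phi,\pi)=\int d_{\mathcal Z}^2(\psi(x),\phi(y))\,\mathrm d\pi(x,y).$$
Then $D_2^2(\mu,\nu)$ is the infimum of $\mathcal C$ over all these data, and $EW_2^2(\mu,\nu)$ is the infimum with $\mathcal Z$ Euclidean. Salmona et al. (2023, Section 4.1) showed that
$$EW_2^2(\mu,\nu)=\operatorname{tr}\operatorname{Cov}(\mu)+\operatorname{tr}\operatorname{Cov}(\nu)-2\sup_{\pi\in\Pi(\mu,\nu)}\|K_\pi\|_*. \tag{2}$$
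For centered distributions, inner-product GW amounts instead to maximizing $\|K_\pi\|_{\mathcal F}$. The known Gaussian solutions of both problems have the following form.

**Definition 1.** A coupling of two Gaussians $\mu,\nu$ is *principal* if it is the law of
$$\Big(\sum_{i\le d}a_i\zeta_ie_i,\ \sum_{i\le d'}b_i\zeta_if_i\Big),$$
where $\zeta$ is standard Gaussian in $\mathbb R^n$ and $(e_i)$, $(f_i)$ are orthonormal bases of $\mathbb R^d$, $\mathbb R^{d'}$.

## 3 Embedded Wasserstein distance in curved spaces

**Definition 2.** A geodesic space $\mathcal Z$ has *non-positive* (respectively *non-negative*) *curvature* if $t\mapsto d_{\mathcal Z}^2(z,\gamma(t))-t^2$ is convex (respectively concave) for every point $z$ and every unit-speed minimizing geodesic $\gamma$. In either case we say that its *curvature has one sign*. We write $EW_2^\pm(\mu,\nu)^2$ for the infimum of $\mathcal C$ over such spaces.

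The first class consists of the CAT(0) spaces. It includes Hadamard manifolds, products of trees and spaces of phylogenetic trees. The second includes the Wasserstein space over $\mathbb R^m$. Euclidean spaces belong to both, so $D_2\le EW_2^\pm\le EW_2$.

### 3.1 Closed form between Gaussian distributions

Our main result contains (1) as the case where $\mathcal Z$ is Euclidean.

**Theorem 3.** *Let $\mu,\nu$ be Gaussian and let the curvature of $\mathcal Z$ have one sign. For all isometric embeddings $\psi,\phi$ and all $\pi\in\Pi(\mu,\nu)$,*
$$\mathcal C(\psi,\phi,\pi)\ \ge\ d_{\mathcal Z}^2(\psi(0),\phi(0))+\sum_i(a_i-b_i)^2. \tag{3}$$
*Moreover, $\mathcal C(\psi,\phi,\pi)=\sum_i(a_i-b_i)^2$ if and only if $\pi$ is principal, with bases such that*
$$\psi\Big(\sum_{i\le r}t_ie_i\Big)=\phi\Big(\sum_{i\le r}t_if_i\Big)\qquad\text{for all }t\in\mathbb R^r. \tag{4}$$
*In particular, $EW_2^\pm(\mu,\nu)^2=EW_2^2(\mu,\nu)=\sum_i(a_i-b_i)^2$.*

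*Sketch of proof.* The curvature condition bounds the squared distance from below by an expression whose only mixed term is $-2\langle x,F(y)\rangle$, with $F$ a 1-Lipschitz map. Theorem 4 below controls that term. Appendix B.3 has the details. ∎

### 3.2 Lipschitz alignments

For $d\ge d'$, formula (1) amounts to maximizing $\int\langle x,Py\rangle\,\mathrm d\pi$ over couplings $\pi$ and linear isometries $P$. The maximum is the same over all contractions, linear or not.

**Theorem 4.** *Let $\mu,\nu$ be Gaussian. For every 1-Lipschitz map $F:\mathbb R^{d'}\to\mathbb R^d$ and every $\pi\in\Pi(\mu,\nu)$,*
$$\int\langle x,F(y)\rangle\,\mathrm d\pi(x,y)\le\sum_ia_ib_i.$$
*Equality holds if and only if $\pi$ is principal and $F(y)=F(0)+\sum_{i\le r}\langle y,f_i\rangle e_i$.*

A contraction can wind one long axis through many directions, so the covariance eigenvalues of $F_\#\nu$ need not be dominated by those of $\nu$. We therefore work with another quantity. For a square-integrable random vector $U$ in $\mathbb R^k$, its *maximal correlation* is
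$$\mathcal M(U)=\max\,\mathbb E\langle U,\Gamma\rangle,$$
where the maximum is over all couplings of $U$ with $\Gamma\sim\mathrm N(0,\mathrm{Id}_k)$. The next result says that it decreases when the centers of an isotropic Gaussian mixture move closer together.

**Proposition 5.** *Let $V$ be square integrable in $\mathbb R^j$, let $m:\mathbb R^j\to\mathbb R^k$ be 1-Lipschitz, and let $\tau\ge0$. Then*
$$\mathcal M(m(V)+\tau G_k)-k\tau\ \le\ \mathcal M(V+\tau G_j)-j\tau.$$
*If $\tau>0$, $V$ has full support and $m$ is $C^1$, equality forces $m$ to be an affine isometry.*

For $\tau=0$ this is a form of the Sudakov-Fernique inequality. For $\tau>0$ it is a transport analogue of the entropic Kneser-Poulsen theorem of Aishwarya and Li (2024). We borrow their plan, which is to realize $m$ as a continuous contraction in a larger space (see also Alexander, 1985) and to extend its velocity field monotonically. The estimate of the derivative is different. It uses a matrix of the form $A+A^{-1}-2\,\mathrm{Id}$, as Bolley et al. (2012) do for Fokker-Planck equations.

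*Sketch of proof of Theorem 4.* Summation by parts reduces the claim to a standard Gaussian in $\mathbb R^k$ in place of $\mu$. We split $Y\sim\nu$ into a part of dimension less than $k$ and a part with variances at most $b_k^2$. Proposition 5 handles the first, and a martingale comparison handles the second. See Appendices B.1 and B.2. ∎

For linear $F$, the equality case is elementary and close to that of von Neumann's trace inequality (Lemma A1). It settles the second question of the introduction.

**Corollary 6.** *Between centered Gaussians, the optimal plans for $EW_2$ and for inner-product GW are the same. They are exactly the principal couplings.*

## 4 Arbitrary ambient spaces and Gaussian mixtures

We first remove the curvature condition. Let $\kappa_d=\mathbb E\|G_d\|_\infty^2$. Then $\kappa_d<d$ for $d\ge2$. Jensen's inequality and $\mathbb Ee^{G_1^2/4}=\sqrt2$ also give $\kappa_d\le4\log(2d)$.

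**Theorem 7.**

*(i) For every $d\ge2$ and $\eta>0$, there are Gaussians on $\mathbb R^d$ with $EW_2^2(\mu,\nu)=d$ and $D_2^2(\mu,\nu)\le(1+\eta)\kappa_d$. The ambient space can be taken to be a normed space of dimension $2d$.*

*(ii) All Gaussians satisfy $EW_2(\mu,\nu)\le100\,n\,D_2(\mu,\nu)$.*

*Sketch of proof.* When the $a_i$ have very different magnitudes, changing each of them by one distorts distances only by an $\ell^\infty$ norm. This gives (i). For (ii), we compare the information needed to localize $\mu$ and $\nu$ at each scale. See Appendix B.4. ∎

We now keep the curvature condition and remove the Gaussian one. The following example shows that Theorem 3 does not follow from the geometry of $\mathcal Z$ alone.

**Proposition 8.** *There are Gaussian mixtures $\mu,\nu$ on $\mathbb R^3$, with six components each, such that $EW_2^\pm(\mu,\nu)<EW_2(\mu,\nu)$.*

*Sketch of proof.* The ambient space is the product of a line with the cone over the Petersen graph, which is one of the tree spaces of Billera et al. (2001). See Appendix B.5. ∎

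## 5 Conclusion and perspectives

The Gaussian formula for $EW_2$ is optimal among all ambient spaces whose curvature has one sign, and every optimal configuration lies in a Euclidean subspace. General metric spaces can lower the value by an unbounded factor, which is at most linear in the dimension.

**Perspectives for future work.** Theorem 7 does not determine the exact order of that factor. We also do not know whether Theorem 4 holds when Lipschitz maps are applied to both $x$ and $y$.

## Organization of the supplementary

Appendix A recalls three known results and proves four lemmas. Appendix B proves the statements of Sections 3 and 4. We use coordinates in which $\Sigma_0=\operatorname{diag}(a_i^2)$ and $\Sigma_1=\operatorname{diag}(b_i^2)$. For $(X,Y)\sim\pi$ we write $\xi_i=X_i/a_i$, so that $\xi$ is standard Gaussian.

## A Technical lemmas

### A.1 Known results

**(R1)** The Brenier map between two smooth positive probability densities on $\mathbb R^l$ is a $C^1$ diffeomorphism of $\mathbb R^l$ (Cordero-Erausquin and Figalli, 2019, Corollary 5). Its Jacobian matrix is therefore symmetric positive definite.

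**(R2)** In a CAT(0) space, Reshetnyak's quadruple inequality holds (Sturm, 2003, Proposition 2.4):
$$d_{\mathcal Z}^2(p,q')+d_{\mathcal Z}^2(p',q)-d_{\mathcal Z}^2(p,q)-d_{\mathcal Z}^2(p',q')\le2\,d_{\mathcal Z}(p,p')\,d_{\mathcal Z}(q,q').$$

**(R3)** If Gaussian vectors $Z,Z'$ have the same mean and $\mathbb E(Z'_i-Z'_j)^2\le\mathbb E(Z_i-Z_j)^2$ for all $i,j$, then $\mathbb E\max_iZ_i'\le\mathbb E\max_iZ_i$ (Sudakov-Fernique; see Vitale, 2000).

We also use two immediate properties of $\mathcal M$. It is $\sqrt k$-Lipschitz for the $L^2$ norm on random vectors in $\mathbb R^k$, and $\mathcal M((U_1,U_2))=\mathcal M(U_1)+\mathcal M(U_2)$ for independent $U_1,U_2$. In particular, its value at $\mathrm N(0,\operatorname{diag}(c_i^2))$ with $c_i\ge0$ is $\sum_ic_i$.

### A.2 Equality in the linear problem

**Lemma A1.** *For every $\pi\in\Pi(\mu,\nu)$, we have $\|K_\pi\|_*\le\sum_ia_ib_i$ and $\|K_\pi\|_{\mathcal F}^2\le\sum_ia_i^2b_i^2$. Each is an equality if and only if $\pi$ is principal.*

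*Proof.* In $L^2(\pi)$, let $\mathcal X_k=\operatorname{span}(X_1,\dots,X_k)$ and $\mathcal Y_l=\operatorname{span}(Y_1,\dots,Y_l)$. Let $C_{kl}$ be the matrix $(\mathbb E[X_iY_j]/(a_ib_j))_{i\le k,j\le l}$, padded with zeros to size $d\times d'$. It represents the orthogonal projection of $\mathcal Y_l$ into $\mathcal X_k$. Hence $\|C_{kl}\|_*$ and $\|C_{kl}\|_{\mathcal F}^2$ are at most $\min(k,l)$, and each equals $\min(k,l)$ exactly when one of the two spaces contains the other. Now
$$K_\pi=\sum_{k,l}(a_k-a_{k+1})(b_l-b_{l+1})C_{kl},\qquad\|K_\pi\|_{\mathcal F}^2=\sum_{k,l}(a_k^2-a_{k+1}^2)(b_l^2-b_{l+1}^2)\|C_{kl}\|_{\mathcal F}^2.$$
Both bounds follow, since $\sum_{k,l}(a_k-a_{k+1})(b_l-b_{l+1})\min(k,l)=\sum_ia_ib_i$, and likewise for the squares.

Suppose either bound is attained. Then the spaces $\mathcal X_k$ with $a_k>a_{k+1}$ and $\mathcal Y_l$ with $b_l>b_{l+1}$ form a chain. Choose an orthonormal basis $\zeta_1,\dots,\zeta_n$ of the largest one such that each space of the chain is spanned by an initial segment. The largest space is $\mathcal X_d$ or $\mathcal Y_{d'}$, so $\zeta$ is standard Gaussian. On each block of indices where $a_i$ is constant, $(\xi_i)$ and $(\zeta_i)$ are orthonormal bases of the same space. Thus $X=\sum_ia_i\zeta_ie_i$ for an orthonormal basis $(e_i)$, and similarly for $Y$.

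Conversely, a principal coupling has $K_\pi=\sum_{i\le r}a_ib_ie_if_i^T$, which attains both bounds. ∎

Together with (2), this proves Corollary 6.

### A.3 Two lemmas on Gaussian noise

**Lemma A2.** *Let $U=V+\tau G_l$ with $\tau>0$, and let $h\in C^1(\mathbb R^l,\mathbb R^l)$ with $h(U)\in L^2$. If $\operatorname{div}h\ge0$ or $\operatorname{div}h(U)\in L^1$, then $\mathbb E\langle h(U),G_l\rangle=\tau\,\mathbb E\operatorname{div}h(U)$.*

*Proof.* For compactly supported $h$, this is Gaussian integration by parts given $V$. Apply it to $\omega(u/R)h(u)$, where $\omega$ is a smooth, radially non-increasing cutoff equal to $1$ near $0$. The term containing $\nabla\omega$ is $O(1/R)$. Let $R\to\infty$, using monotone or dominated convergence. ∎

The martingale argument in the next lemma is known; compare Song (2026, Lemma 2.4).

**Lemma A3.** *Let $F:\mathbb R^l\to\mathbb R^k$ be 1-Lipschitz. Let $V\in L^2$ be independent of $N\sim\mathrm N(0,\Lambda^2)$, where $\Lambda$ is symmetric and $\|\Lambda\|\le\tau$. Set $m(v)=\mathbb EF(v+N)$. Then*
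$$\mathcal M(F(V+N))\le\mathcal M(m(V)+\tau G_k).$$

*Proof.* We may assume $\tau>0$ and, after mollifying, that $F$ is smooth. Let $B,B'$ be independent Brownian motions in $\mathbb R^l,\mathbb R^k$, independent of $V$, and take $N=\Lambda B_1$. Itô's formula gives
$$F(V+N)=m(V)+\int_0^1J_t\,\mathrm dB_t,\qquad J_t=\mathbb E[\nabla F(V+N)\mid V,B_t]\,\Lambda,$$
with $\|J_t\|\le\tau$. Let $W=\int_0^1(\tau^2\mathrm{Id}-J_tJ_t^T)^{1/2}\,\mathrm dB_t'$. By Lévy's characterization, $F(V+N)+W$ has the law of $m(V)+\tau G_k$. Also $\mathbb E[W\mid V,B]=0$.

Couple $\Gamma$ optimally with $F(V+N)$, drawing it conditionally on that vector and independently of everything else. Then $\mathbb E\langle W,\Gamma\rangle=0$, which gives the claim. ∎

### A.4 Two flats in a curved space

**Lemma A4.** *Let the curvature of $\mathcal Z$ have one sign, and let $\psi,\phi$ be isometric embeddings. Then $y\mapsto d_{\mathcal Z}^2(\psi(0),\phi(y))-\|y\|^2$ is convex. Moreover, there is a 1-Lipschitz map $F:\mathbb R^{d'}\to\mathbb R^d$ such that, for all $x,y$,*
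$$d_{\mathcal Z}^2(\psi(x),\phi(y))\ \ge\ \|x\|^2-2\langle x,F(y)\rangle+d_{\mathcal Z}^2(\psi(0),\phi(y)). \tag{5}$$
*In non-negative curvature, (5) is an identity.*

*Proof.* *Non-positive curvature.* The first claim follows from Definition 2. So does the convexity in $x$ of
$$c(x,y)=\tfrac12\big(d_{\mathcal Z}^2(\psi(x),\phi(y))-\|x\|^2\big).$$
By (R2), the function $c(\cdot,y)-c(\cdot,y')$ is $\|y-y'\|$-Lipschitz. Let $c_\eta$ be a mollification of $c$ in $x$ at scale $\eta$, and set $F_\eta(y)=-\nabla_xc_\eta(0,y)$. Then $F_\eta$ is 1-Lipschitz, and convexity gives
$$c_\eta(x,y)\ge c_\eta(0,y)-\langle x,F_\eta(y)\rangle.$$
Since $c(\cdot,0)$ is locally Lipschitz, $F_\eta(0)$ stays bounded as $\eta\to0$. A subsequential limit of $F_\eta$ satisfies (5).

*Non-negative curvature.* Let $\gamma:\mathbb R\to\mathcal Z$ be an isometric embedding, let $z\in\mathcal Z$, and set $u(t)=d_{\mathcal Z}^2(z,\gamma(t))-t^2$. The inequality $d_{\mathcal Z}(z,\gamma(t))+d_{\mathcal Z}(z,\gamma(-t))\ge2|t|$ gives $u(t)+u(-t)\ge0$. A non-negative concave function on $\mathbb R$ is constant. Hence $u(t)=2u(0)-u(-t)$ is convex as well as concave, so it is affine.

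It follows that $d_{\mathcal Z}^2(\psi(x),\phi(y))-\|x\|^2-\|y\|^2$ is affine in each variable. We can therefore write
$$d_{\mathcal Z}^2(\psi(x),\phi(y))=\|x\|^2+\|y\|^2-2\langle x,Ly+v\rangle+\ell(y),$$
with $L$ linear and $\ell$ affine. The left side is non-negative, so dilating $(x,y)$ to infinity gives $\|L\|\le1$. Take $F(y)=Ly+v$. ∎

## B Proofs of the theoretical results

### B.1 Proof of Proposition 5

By continuity of $\mathcal M$, we may assume that $\tau>0$ and that $m$ is $C^1$. Write $G=G_{j+k}$, and for $t\in[0,\pi/2]$ set
$$V_t=(\cos t\,V,\ \sin t\,m(V)),\qquad g(t)=\mathcal M(V_t+\tau G).$$
The function $g$ is Lipschitz. By additivity,
$$g(0)=\mathcal M(V+\tau G_j)+k\tau,\qquad g(\pi/2)=j\tau+\mathcal M(m(V)+\tau G_k).$$
It suffices to prove $g'(t)\le0$ at each $t\in(0,\pi/2)$ where $g$ is differentiable. Fix such a $t$.

**The velocity field.** Each $z\in\mathbb R^{j+k}$ can be written uniquely as $z=(\cos t\,x,\ \sin t\,m(x)+\rho)$. Define
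$$w(z)=(-\sin t\,x,\ \cos t\,m(x)-\cot t\,\rho).$$
This field is $C^1$ and Lipschitz, and $w(V_t)=\partial_tV_t$. In the following expansion the mixed terms cancel:
$$\langle w(z)-w(z'),z-z'\rangle=-\sin t\cos t\,\big(\|x-x'\|^2-\|m(x)-m(x')\|^2\big)-\cot t\,\|\rho-\rho'\|^2\le0. \tag{6}$$
In particular, the symmetric part of $\nabla w$ is negative semi-definite.

**The derivative.** Let $U=V_t+\tau G$. Let $T$ be the Brenier map from its law to the standard Gaussian, and set
$$\Gamma=T(U),\qquad S=U-\tau\Gamma,\qquad A=\nabla T(U).$$
By (R1), $A$ is well defined and symmetric positive definite. For every $s$ we have $g(s)\ge\mathbb E\langle V_s+\tau G,\Gamma\rangle$, with equality at $s=t$. Hence $g'(t)=\mathbb E\langle w(V_t),\Gamma\rangle$. Since $\mathbb E\langle w(V_t),G\rangle=0$ and $V_t-S=\tau(\Gamma-G)$, we obtain
$$g'(t)=\frac1\tau\,\mathbb E\langle w(V_t)-w(S),V_t-S\rangle+\mathbb E\langle w(S),\Gamma-G\rangle. \tag{7}$$
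The first term is non-positive by (6).

For the second term, Lemma A2 applied to $T$ and to $T^{-1}$ shows that $\operatorname{tr}A$ and $\operatorname{tr}A^{-1}$ are integrable. As $\nabla w$ is bounded, we may apply the lemma twice more, using $S=T^{-1}(\Gamma)-\tau\Gamma$ and $S=U-\tau T(U)$:
$$\mathbb E\langle w(S),\Gamma\rangle=\mathbb E\operatorname{tr}\big[\nabla w(S)(A^{-1}-\tau\mathrm{Id})\big],\qquad\mathbb E\langle w(S),G\rangle=\tau\,\mathbb E\operatorname{tr}\big[\nabla w(S)(\mathrm{Id}-\tau A)\big].$$
The second term of (7) thus equals
$$\mathbb E\operatorname{tr}\big[\nabla w(S)\,(A^{-1/2}-\tau A^{1/2})^2\big]\le0.$$
This proves the inequality.

**Equality.** If equality holds, then $g'(t)=0$ for some $t\in(0,\pi/2)$, and the first term of (7) vanishes. Let $x(U)$ be the $x$-coordinate of $S$, which is a continuous function of $U$. By (6),
$$\|m(V)-m(x(U))\|=\|V-x(U)\|\quad\text{almost surely}.$$
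The pair $(V,U)$ has full support. With $x_0=x(0)$, continuity therefore gives $\|m(v)-m(x_0)\|=\|v-x_0\|$ for all $v$. Equality in the triangle inequality then yields
$$m(x_0+\lambda(v-x_0))=m(x_0)+\lambda(m(v)-m(x_0)),\qquad0\le\lambda\le1.$$
Differentiating at $\lambda=0$ shows that $m$ is affine, and its linear part preserves norms. ∎

### B.2 Proof of Theorem 4

**The inequality.** Let $F^k$ and $\xi^k$ consist of the first $k$ coordinates of $F$ and $\xi$. Summation by parts gives
$$\mathbb E\langle X,F(Y)\rangle=\sum_{k\le d}(a_k-a_{k+1})\,\mathbb E\langle\xi^k,F^k(Y)\rangle. \tag{8}$$
Fix $k$, put $\tau=b_k$, and let $j<k$ be the number of indices with $b_i>\tau$. In law, $Y=V+N$ with $V,N$ independent centered Gaussians of variances $(b_i^2-\tau^2)_+$ and $\min(b_i,\tau)^2$. The vector $V$ has full support in the span $\mathbb R^j$ of the first $j$ coordinates. The map $m(v)=\mathbb EF^k(v+N)$ is 1-Lipschitz on $\mathbb R^j$. By Lemma A3 and Proposition 5,
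$$\mathbb E\langle\xi^k,F^k(Y)\rangle\le\mathcal M(m(V)+\tau G_k)\le\mathcal M(V+\tau G_j)+(k-j)\tau=\sum_{i\le k}b_i. \tag{9}$$
When $j=0$ the second inequality is trivial. Inserting (9) in (8) proves the bound.

Assume now that equality holds. Since $a_d>a_{d+1}=0$, all terms of (9) are equal for $k=d$. We first show that $F$ is affine.

**The case $d\le d'$.** Here $\tau=b_d>0$, the noise $N$ is non-degenerate, and $m$ is smooth. By Proposition 5, the vectors $p_i=\partial_im=\mathbb E\,\partial_iF(N)$ for $i\le j$ are orthonormal. As $\|\partial_iF\|\le1$, this forces $\partial_iF=p_i$ almost everywhere.

Complete these vectors to an orthonormal basis $(p_i)_{i\le d}$, and set $u_i=\langle F,p_i\rangle$. For $i\le j$, the function $u_i$ is 1-Lipschitz with $\partial_iu_i=1$, so $u_i(y)-y_i$ is constant. For $i>j$, it does not depend on $y_1,\dots,y_j$. The Gaussian Poincaré inequality then gives $\operatorname{Var}u_i(Y)\le\tau^2=b_i^2$, with equality only if $u_i$ is affine. Finally,
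$$\sum_{i\le d}b_i=\sum_{i\le d}\mathbb E\big[\langle\xi,p_i\rangle\,u_i(Y)\big]\le\sum_{i\le d}\big(\operatorname{Var}u_i(Y)\big)^{1/2}\le\sum_{i\le d}b_i.$$
Every $u_i$ is therefore affine.

**The case $d>d'$.** Let $q(y)=\sum_{i\le d'}y_i^2/(2b_i)$. For $h\in\mathbb R^{d'}$ and $h'\in\mathbb R^d$, define
$$\chi(h,h')=\sup_y\big[\langle y,h\rangle+\langle F(y),h'\rangle-q(y)\big].$$
This function is convex, finite and of at most quadratic growth.

Let $p$ be continuous with $p(y)\ge c\|y\|^2-C$ for some $c>0$. Applying (R3) to increasing finite subsets of a countable dense set gives, for $s>0$,
$$\mathbb E\sup_y\big[\sqrt s\,\langle F(y),G_d\rangle-p(y)\big]\le\mathbb E\sup_y\big[\sqrt s\,\langle y,G_{d'}\rangle-p(y)\big]. \tag{10}$$
Let $P_s$ and $P_s'$ denote convolution with $\mathrm N(0,s\,\mathrm{Id})$ in $h$ and in $h'$ respectively. Then (10) gives $P_s'\chi\le P_s\chi$ everywhere. Consequently,
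$$\sum_ib_i=\mathbb E\langle\xi,F(Y)\rangle\le\mathbb Eq(Y)+P_1'\chi(0,0)\le\mathbb Eq(Y)+P_1\chi(0,0)=\sum_ib_i.$$
Both inequalities are thus equalities, and we draw one consequence from each.

First, $Y$ almost surely attains the supremum defining $\chi(0,\xi)$. So the set $\mathcal D$ of points attaining the supremum in $\chi(0,g)$ for some $g\in\mathbb R^d$ is dense.

Second, the continuous function $\Delta=P_{1/2}\chi-P_{1/2}'\chi$ is non-negative. Since the two semigroups commute,
$$(P_{1/2}+P_{1/2}')\Delta(0,0)=(P_1-P_1')\chi(0,0)=0.$$
Hence $\Delta(0,h')=0$ for all $h'$.

Fix $h'$, let $p=q-\langle F,h'\rangle$, and let $\hat p\le p$ be its convex envelope. The identity $\Delta(0,h')=0$ says that (10) is an equality for $p$ and $s=1/2$. Replacing $p$ by $\hat p$ leaves the right side unchanged, and can only increase the supremum on the left. As (10) also holds for $\hat p$, continuity gives
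$$\sup_y[\langle F(y),g\rangle-p(y)]=\sup_y[\langle F(y),g\rangle-\hat p(y)]\qquad\text{for all }g.$$
Each $y\in\mathcal D$ attains the left supremum for some $g$, so $p(y)=\hat p(y)$. By density, $p$ is convex.

Thus $q-\langle F,h'\rangle$ is convex for every $h'$. Taking $h'=\pm\lambda e$, dividing by $\lambda$ and letting $\lambda\to\infty$ shows that $\langle F,e\rangle$ is affine for every $e$.

**Conclusion.** Write $F(y)=F(0)+Ly$ with $\|L\|\le1$. Then $\sum_ia_ib_i=\operatorname{tr}(L^TK_\pi)\le\|K_\pi\|_*$, so $\pi$ is principal by Lemma A1. The equality now reads
$$\sum_{i\le r}a_ib_i\langle e_i,Lf_i\rangle=\sum_{i\le r}a_ib_i.$$
Hence $Lf_i=e_i$ and $L^Te_i=f_i$ for $i\le r$, which gives $L=\sum_{i\le r}e_if_i^T$. The converse is a direct computation. ∎

### B.3 Proof of Theorem 3

Take $F$ from Lemma A4. The convexity stated there and Jensen's inequality give
$$\mathbb E\,d_{\mathcal Z}^2(\psi(0),\phi(Y))\ge d_{\mathcal Z}^2(\psi(0),\phi(0))+\sum_ib_i^2.$$
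Integrating (5) and applying Theorem 4 proves (3).

If $\pi$ is principal and (4) holds, the image of one embedding contains that of the other. The cost is then computed in a Euclidean space and equals $\sum_i(a_i-b_i)^2$. Such a configuration exists in $\mathcal Z=\mathbb R^n$.

Conversely, suppose the cost has this value. By (3), $\psi(0)=\phi(0)$; call this point $o$. Taking $y=0$ in (5) gives $\langle x,F(0)\rangle\ge0$ for all $x$, so $F(0)=0$. Equality must hold in Theorem 4, so $\pi$ is principal and $F(y)=\sum_{i\le r}\langle y,f_i\rangle e_i$.

In non-negative curvature, (5) is an identity, and it gives (4) at once.

In non-positive curvature, (5) is an equality $\pi$-almost everywhere, hence on the support of $\pi$. For $i\le r$ and $t\in\mathbb R$, the points $\psi(a_ite_i)$ and $\phi(b_itf_i)$ are therefore at distance $|a_i-b_i||t|$. Their distances to $o$ are $a_i|t|$ and $b_i|t|$. Geodesics in a CAT(0) space are unique, so the nearer point lies on the segment from $o$ to the farther one. As $t$ is arbitrary, $\psi(te_i)=\phi(tf_i)$ for all $t$.

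By uniqueness of geodesics again, the set of points of $\mathbb R^r$ where (4) holds is convex. It contains all the coordinate axes, so it is $\mathbb R^r$. ∎

### B.4 Proof of Theorem 7

**(i)** Let $\lambda\ge4$ and $s_i=\lambda^{d+1-i}$. Set $a_i=(s_i+1)/2$ and $b_i=(s_i-1)/2$ for $i\le d$, so that $EW_2^2=d$. Write $A=\operatorname{diag}(a_i)$ and $B=\operatorname{diag}(b_i)$. For $\|v\|_\infty=1$, put $R=\|(A+B)v\|$. Since $|v_i|\le\min(1,R/s_i)$,
$$0\le\|Av\|-\|Bv\|=\frac{\sum_is_iv_i^2}{\|Av\|+\|Bv\|}\le\sum_i\frac{s_iv_i^2}{R}\le\sum_i\min\Big(\frac{s_i}R,\frac R{s_i}\Big).$$
At most one term of the last sum exceeds $\lambda^{-1/2}$, and it is at most $1$. The others form two geometric progressions. By homogeneity, for all $v$,
$$\big|\|Av\|-\|Bv\|\big|\le c_\lambda\|v\|_\infty,\qquad c_\lambda=1+\frac{2\lambda^{-1/2}}{1-\lambda^{-1}}. \tag{11}$$

We now use the gluing that is standard for the Kadets distance (see Kalton and Ostrovskii, 1999). Equip $\mathcal Z=\mathbb R^d\times\mathbb R^d$ with the quotient norm
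$$\|(x,y)\|_{\mathcal Z}=\inf_v\big(\|x-Av\|+\|y+Bv\|+c_\lambda\|v\|_\infty\big).$$
By (11) and the choice $v=0$, the maps $\psi(x)=(x,0)$ and $\phi(y)=(0,y)$ are isometric. Also $\|\psi(Av)-\phi(Bv)\|_{\mathcal Z}\le c_\lambda\|v\|_\infty$. The coupling $(AG_d,BG_d)$ thus costs at most $c_\lambda^2\kappa_d$, and $c_\lambda\to1$ as $\lambda\to\infty$.

**(ii)** Fix any $\mathcal Z,\psi,\phi,\pi$, and let $\varepsilon^2=\mathcal C(\psi,\phi,\pi)$. If $(X,Y)$ and $(X',Y')$ both have law $\pi$, with any dependence between them, the triangle inequality gives
$$\big|\,\|X-X'\|_{L^2}-\|Y-Y'\|_{L^2}\big|\le2\varepsilon. \tag{12}$$

*Localization.* Fix $\theta>0$. As in reverse water-filling, write $X=V+\Lambda G$, where $\Lambda=\operatorname{diag}(\min(a_i,\theta))$ and $G$ is standard Gaussian and independent of the Gaussian vector $V$. Choose $V$ conditionally independent of $Y$ given $X$. Set $\sigma=\|\Lambda\|_{\mathcal F}\le\sqrt n\,\theta$. Decompose
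$$Y=\mathbb E[Y\mid V]+HG+R,\qquad H=\mathbb E[YG^T\mid V],$$
and put $\beta=\mathbb E\|H\|_{\mathcal F}^2$ and $\rho=\mathbb E\|R\|^2$.

Let $C=C(V)$ be a symmetric matrix with $\|C\|\le1$. Build a second copy by keeping $V$ and setting $G'=CG+(\mathrm{Id}-C^2)^{1/2}G''$, where $G''$ is a fresh standard Gaussian. Draw $Y'$, with fresh randomness, from the conditional law of $Y$ evaluated at $(V,G')$. Given $V$, the pair $(G,G')$ is exchangeable, and both remainders $R,R'$ are orthogonal to $G$ and $G'$. Hence
$$\mathbb E\|Y-Y'\|^2=\mathbb E\|H(G-G')\|^2+\mathbb E\|R-R'\|^2.$$
We apply (12) with three choices of $C$.

- With $C=0$, we get $\sqrt{\beta+\rho}\ge\sigma-\sqrt2\,\varepsilon$, so $\beta+\rho\ge\sigma^2-2\sqrt2\,\sigma\varepsilon$.
- With $C=\mathrm{Id}/2$, we have $\mathbb E\langle R,R'\rangle\le\rho/4$, because the Hermite expansion of $\mathbb E[R\mid V,G]$ in $G$ starts at degree two. Thus $\beta+\frac32\rho\le(\sigma+2\varepsilon)^2$.
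- For $k\le d'$, let $H_k$ consist of the first $k$ rows of $H$, and let $Q$ be the orthogonal projection onto their span. With $C=\mathrm{Id}-2Q$, we get $\mathbb E\|H_k\|_{\mathcal F}^2\le(\sqrt k\,\theta+\varepsilon)^2$.

The first two bounds give $\rho\le14\sigma\varepsilon+8\varepsilon^2$. Adding the third,
$$\sum_{i\le k}\mathbb E\operatorname{Var}(Y_i\mid V)\le\theta^2\big(k+2\delta(\theta)\big),\qquad\delta(\theta)=\frac{8\sqrt n\,\varepsilon}\theta+\frac{9\varepsilon^2}{2\theta^2}.$$

*Comparison of the spectra.* Let $L_a(\theta)=\sum_i\log_+(a_i/\theta)$, and define $L_b$ likewise. The mutual information $I(X;V)$ equals $L_a(\theta)$. By the data processing inequality, and since Gaussians maximize entropy for a given total variance,
$$L_a(\theta)\ge I(Y_1,\dots,Y_k;V)\ge\sum_{i\le k}\log\frac{b_i}\theta-\frac k2\log\Big(1+\frac{2\delta(\theta)}k\Big)\ge\sum_{i\le k}\log\frac{b_i}\theta-\delta(\theta).$$
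Maximizing over $k$, and then exchanging $\mu$ and $\nu$, gives $|L_a(\theta)-L_b(\theta)|\le\delta(\theta)$ for all $\theta>0$.

Suppose $a_k<b_k$, and take $\theta=(a_k+b_k)/2$. Every level in $(\theta,b_k)$ is exceeded by at least $k$ of the $b_i$ and by at most $k-1$ of the $a_i$. Therefore
$$\frac{b_k-a_k}{4\theta}\le\log\frac{b_k}\theta\le(L_b-L_a)(\theta)-(L_b-L_a)(b_k)\le2\delta(\theta).$$
If $\theta\ge\varepsilon$, this gives $b_k-a_k\le100\sqrt n\,\varepsilon$. Otherwise $b_k-a_k\le2\theta\le2\varepsilon$. The case $a_k>b_k$ is symmetric. Summing the squares over $k\le n$ gives $EW_2\le100\,n\,\varepsilon$, and we take the infimum over $\mathcal Z,\psi,\phi,\pi$. ∎

### B.5 Proof of Proposition 8

**The space.** The Petersen graph has vertices $u_j,v_j$ for $j\in\mathbb Z/5\mathbb Z$, and edges $u_ju_{j+1}$, $v_jv_{j+2}$ and $u_jv_j$. Give each edge length $2\pi/5$. Every cycle then has length at least $2\pi$. So the graph is CAT(1), and its Euclidean cone is CAT(0) (Bridson and Haefliger, 1999, Theorem II.3.14). The product $\mathcal Z$ of this cone with $\mathbb R$ is CAT(0) too.

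The $u$-cycle and the $v$-cycle are isometrically embedded circles of length $2\pi$, since a shortcut would create a shorter cycle. They give isometric embeddings $\psi,\phi:\mathbb R^3\to\mathcal Z$ with $\psi(0)=\phi(0)$. Set
$$\alpha_j=\Big(\cos\frac{2\pi j}5,\ \sin\frac{2\pi j}5\Big),\qquad x_j=(\alpha_j,2),\qquad y_j=(\alpha_{3j},2).$$
We can arrange that $\psi(x_j)=(u_j,2)$ and $\phi(y_j)=(v_j,2)$, with the vertices placed at radius one. Then, for $t\ge0$,
$$d_{\mathcal Z}^2(\psi(tx_j),\phi(ty_j))=t^2\big(2-2\cos(2\pi/5)\big).$$

**The measures.** Let $\eta>0$ be small. For $j=1,\dots,5$, let $\mu_\eta$ give mass $\eta^j$ to $\eta^{-j/2}x_j$, and put the remaining mass at $0$. Define $\nu_\eta$ in the same way from the $y_j$. Matching atoms with equal indices gives
$$EW_2^\pm(\mu_\eta,\nu_\eta)^2\le10-10\cos(2\pi/5)<7.$$

Both measures have second moment $25$ and mean $O(\sqrt\eta)$. Any coupling gives mass at most $\min(\eta^j,\eta^l)$ to the pair of atoms $(j,l)$. Hence, uniformly over couplings,
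$$K_\pi=\sum_j\lambda_jx_jy_j^T+O(\sqrt\eta)\qquad\text{for some }\lambda\in[0,1]^5.$$
The nuclear norm of this sum is convex in $\lambda$, so it is largest at a vertex of the cube. At $\lambda=(1,\dots,1)$ it equals $20$, because $\sum_j\alpha_j=0$ and $\sum_j\alpha_j\alpha_{3j}^T=0$. At any other vertex there are at most four terms, each of nuclear norm $5$. By (2),
$$EW_2^2(\mu_\eta,\nu_\eta)\ge50-40-O(\sqrt\eta),$$
which exceeds $9$ for small $\eta$.

Finally, convolve both measures with $\mathrm N(0,s^2\mathrm{Id}_3)$. By the triangle inequality, $EW_2$ and $EW_2^\pm$ each change by at most $2\sqrt3\,s$. The strict inequality therefore persists for small $s>0$. ∎
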